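# LFS FUNCTIONS AND THE HAAR CONDITION IN ANALYTIC MULTI-OBJECTIVE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*Summary.* We consider multi-objective programs whose objectives and constraints are taken, up to signs and additive constants, from a real analytic family $f_t(x)$. Here $x\in\mathbb R^n$ and $t\in\mathbb R^m$ range over connected open sets, and at each $x$ the gradients span $\mathbb R^n$ and are pairwise independent. Let $n\ge4$, or let $n=3$ and $m\ge2$. We prove that the locally efficient points of all such programs are locally properly efficient in exactly two cases: the family satisfies the Haar condition, or local coordinates, common to all $t$, give every $f_t$ locally flat surfaces (LFS). The same alternative decides when the Karush-Kuhn-Tucker conditions need no constraint qualification, and when critical points in $l_\infty$ approximation are always local minima. For $m\ge2$ only the LFS case occurs.

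*Keywords:* multi-objective program, properly efficient solution, LFS function, constraint qualification, Haar condition, nonlinear approximation

*AMS classification:* 90C29, 90C46, 41A50, 53A60

## 1. INTRODUCTION

In a linear multi-objective program the efficient points, the properly efficient points [7], and the Karush-Kuhn-Tucker points with positive weights are the same [10]. This was extended to pseudolinear functions, under a boundedness condition, in [3]. Convex functions with locally flat surfaces were treated in [20] and, in the nonsmooth case, in [16], with an application to the approximation of a terrain.

Approximation theory has another class of functions for which first order conditions settle optimality. It consists of the nonlinear families that satisfy the Haar condition; see [2, 14, 15, 19]. Their level sets cannot in general be made flat. By the theorem of Mairhuber and Curtis [5, 12], such families do not exist when the index $t$ ranges over a region of two or more dimensions.

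Here we ask whether there is a third class. For connected analytic families with spanning and pairwise independent gradients, we show that there is none if $n\ge4$, or if $n=3$ and the index has at least two dimensions. The family need not be large: its gradient directions may form a single curve, whatever the number of variables. If efficiency always implies proper efficiency, then one failure of the Haar condition, at one point, forces the entire family to be LFS in suitable local coordinates. Families with three variables and a scalar index are not covered.

Earlier converse results, such as [1, 9, 13], describe an individual program by its tangent cones or by an invexity kernel. They do not determine the functions. On the geometric side, the closest results are the linearization theorems for webs. These assume many abelian relations [4, 17], or integrability and curvature conditions [8, 18]. We derive flatness from the optimality property itself.

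Section 2 introduces the two classes and a test for flatness. In Section 3 a failure of the Haar condition is turned into an identity between slopes. This identity is used in Section 4 to construct the coordinates. The main theorem is proved in Section 5 and applied to uniform approximation in Section 6.

## 2. LFS MODELS AND HAAR MODELS

Let $M\subset\mathbb R^n$, $n\ge2$, and $T\subset\mathbb R^m$ be connected open sets. For $F\colon M\times T\to\mathbb R$ we write $f_t=F(\cdot,t)$. Gradients are taken with respect to $x$. When $x$ is understood, we put
$$\varphi_v(t)=\nabla f_t(x)^Tv,\qquad v\in\mathbb R^n .$$

**2.1. Definition.** A *model* is a real analytic function $F\colon M\times T\to\mathbb R$ whose gradients $\nabla f_t(x)$, $t\in T$, span $\mathbb R^n$ at every $x$. It is *reduced* if, at every $x$, any two gradients with distinct indices are linearly independent. It is a *Haar model* if the same holds for any $n$ gradients with distinct indices.

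For instance, a model that contains a free affine function of $t$ as a summand is reduced.

**2.2. Definition.** An analytic chart of $M$ is *flat* if, in its coordinates, the level sets of every $f_t$ are pieces of hyperplanes near all points where $\nabla f_t\ne0$. The model is *flat* if $M$ is covered by flat charts.

A reduced model has no zero gradients. For such a model a chart is flat exactly when every $f_t$ satisfies, at all points $z$ of the chart,
$$N(\nabla f_t(z))=D^=_{f_t}(z).$$
The left side is the null-space of the gradient and the right side is the cone of directions of constancy. This is the differentiable LFS property of [16, 20], without the requirement of convexity. It means that $y=F(x,t)$ is given locally by an equation that is linear in the new variables:
$$A_0(t,y)+z_1A_1(t,y)+\dots+z_nA_n(t,y)=0 .$$
Linear models and ratios of linear models are of this form.

We will repeatedly use the following standard fact.

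**2.3. Lemma.** *Let $F$ be a model with $m=1$, and let $x^0\in M$. Every subinterval of $T$ contains an open interval $J$ such that, for all $x$ near $x^0$ and all $v\ne0$, the function $\varphi_v$ has at most $n-1$ zeros in $J$, counted with multiplicity.*

Proof. The functions $\partial F/\partial x_j(x^0,\cdot)$ are analytic and linearly independent, so their Wronskian is nonzero at some $t^0$ in the subinterval. Suppose that $n$ zeros could occur arbitrarily close to $(x^0,t^0)$. Rolle's theorem would then give, in the limit, a unit vector $v$ for which $\varphi_v$ has an $n$-fold zero at $t^0$. This is a contradiction. □

Flatness can be tested by a connection, as is customary for webs; see [18]. At a point $x$ consider the linear system
$$\nabla^2f_t(x)(v,v)=\nabla f_t(x)^T\Gamma(v,v),\qquad v=A\nabla f_t(x). \tag{2.1}$$
Here $t$ runs over $T$ and $A$ over the skew-symmetric matrices. The unknown is a symmetric bilinear map $\Gamma\colon\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, normalized by $\operatorname{tr}\Gamma(w,\cdot)=0$ for all $w$. The system says that the regular level sets are totally geodesic for the connection $\Gamma$. Any symmetric connection can be normalized without changing its unparametrized geodesics.

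We recall some classical facts [6]. The geodesics of an analytic symmetric connection can be straightened locally if, and only if, its projective curvature vanishes. This curvature is Weyl's tensor for $n\ge3$ and Liouville's tensor for $n=2$, and both are polynomials in $\Gamma$ and its derivatives. The straightening charts are obtained from a completely integrable analytic system. They are unique up to projective transformations.

**2.4. Lemma.** *Let $F$ be a model.*

(i) *At each $x$, finitely many equations of (2.1) determine $\Gamma$ uniquely.*

(ii) *If $F$ is flat on a nonempty open subset of $M$, then it is flat. Its flat charts differ locally by projective transformations.*

(iii) *If flat models depend analytically on a parameter, then locally their flat charts can be chosen to depend analytically on it.*

(iv) *An analytic chart with connected domain is flat as soon as the level set of $f_t$ through $x$ is a piece of a hyperplane for all $(x,t)$ in some nonempty open set.*

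Proof. (i) Restrict $t$ to an analytic arc through $n$ indices with independent gradients, and take $J$ from Lemma 2.3. The vectors $v$ for which $\varphi_v$ has $n-1$ simple zeros in $J$ form a nonempty open set. For these $v$, a solution of the homogeneous system satisfies $\Gamma(v,v)\in\mathbb Rv$. Hence $\Gamma(v,v)=\lambda(v)v$ identically, with $\lambda$ linear. The normalization gives $\lambda=0$.

(ii) By (i), every point has a ball around it on which a fixed square subsystem has a unique solution $\Gamma$, and this solution is analytic. The remaining equations and the vanishing of the projective curvature are analytic identities. If the ball meets the open set where $F$ is flat, they hold on the whole ball. That open set is therefore also closed in $M$. All flat charts straighten the same geodesics, so they are projectively related.

(iii) The solution of the square subsystem is analytic in the parameter. So are the solutions of the integrable system for the charts.

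(iv) In the given chart, (2.1) with $\Gamma=0$ is an analytic identity in $(x,t)$. □

Haar models need not be flat:

**2.5. Example.** For $n\ge3$ and $x_n>0$ consider the reduced model
$$F(x,t)=x_1+x_2t+\dots+x_{n-1}t^{n-2}+e^{x_nt}.$$
The $(n-1)$-st derivative of $te^{x_nt}$ is positive for $t>0$. By Rolle's theorem, $F$ is a Haar model on $T=(0,\infty)$.

Fix $x$ and put $E=e^{x_nt}$. Then $\varphi_v=p_v(t)+v_ntE$, where $p_v$ has degree at most $n-2$. The functions $t$ and $E$ are algebraically independent. A solution of (2.1) would therefore give a polynomial $\chi(t,E,v)$ with
$$t^2Ev_n^2-\varphi_{\Gamma(v,v)}=\varphi_v\,\chi .$$
Comparing powers of $E$, we see that $\chi$ is free of $E$ and has degree one in $t$. The terms without $E$ give $-p_{\Gamma(v,v)}=p_v\chi$, whose right side has degree $n-1$. This is impossible, so $F$ is not flat.

## 3. CURVES OF CONSTANCY

A *path* with indices $t_1,\dots,t_{n-1}$ is a connected piece of a common level curve of $f_{t_1},\dots,f_{t_{n-1}}$ along which their gradients are independent.

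**3.1. Definition.** A model has the *constancy property* if every $f_t$ whose derivative along a path vanishes at one point is constant on that path.

In Section 5 this property will be derived from each of the optimality statements. For a Haar model it is automatic. For other models it has a strong consequence. By a *Möbius function* we mean a nonconstant real linear fractional function of one variable.

**3.2. Lemma.** *Let $F$ be a reduced model with $m=1$ and $n\ge3$. Assume that it has the constancy property and is not a Haar model. On a path with indices $t_1,\dots,t_{n-1}$ consider the slopes*
$$u_i=\partial_tF(\cdot,t_i).$$
*Then any two slopes with nonzero derivatives along the path are Möbius functions of each other.*

Proof. Take a point $x$ where the Haar condition fails. We first find a vector $v$ such that $\varphi_v$ has $n$ distinct simple zeros, of which the first $n-1$ have independent gradients.

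Choose a minimal dependent set of at most $n$ gradients with distinct indices. It has at least three members. Call one of its indices $t_n$, and complete the others to $t_1,\dots,t_{n-1}$ with independent gradients, where $t_1$ belongs to the minimal set. Let $v\ne0$ be orthogonal to these gradients.

If $\varphi_v$ changes sign at an index of the minimal set, we may take that index as $t_n$. Otherwise we may assume that $\varphi_v>0$ in a punctured neighbourhood of $t_1$. Choose $w$ with $\varphi_w(t_1)=1$ and $\varphi_w(t_i)=0$ for $1<i<n$. For small $\varepsilon>0$ the function $\varphi_{v-\varepsilon w}$ changes sign at two points close to $t_1$, one on each side. We replace $v$ by $v-\varepsilon w$ and take these points as the new $t_1$ and $t_n$.

In either case $\varphi_v$ now changes sign at $t_n$, and a sign change survives small perturbations. By Lemma 2.3 and analyticity, a small change of $t_1,\dots,t_{n-1}$, with the corresponding change of $v$, makes these $n-1$ zeros simple. The map $(v,t)\mapsto\varphi_v(t)$ is a submersion. By Sard's theorem, a further small change of $v$ makes all zeros simple.

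Now let $V(x,t_1,\dots,t_{n-1})$ be the vector product of the first $n-1$ gradients. Near the configuration just found, the equation $\nabla f_{t_n}(x)^TV=0$ defines $t_n$ as an analytic function of $(x,t_1,\dots,t_{n-1})$. Put $y_i=F(x,t_i)$ for $i\le n$. The map
$$(x,t_1,\dots,t_{n-1})\mapsto(t_i,y_i)_{i<n}$$
is a submersion whose fibres are paths. By the constancy property, $t_n$ and $y_n$ are constant on these fibres. Hence they are analytic functions of $(t_i,y_i)_{i<n}$.

Write $\nabla f_{t_n}=\sum_{i<n}c_i\nabla f_{t_i}$. Since the model is reduced, at least two coefficients are nonzero, say $c_1$ and $c_2$. From $dy_i-u_i\,dt_i=\nabla f_{t_i}^Tdx$ we obtain
$$dy_n-u_n\,dt_n=\sum_{i<n}c_i\,(dy_i-u_i\,dt_i).$$
Comparison of the coefficients of $dy_i$ and $dt_i$ gives
$$u_i=-\frac{\partial y_n/\partial t_i-u_n\,\partial t_n/\partial t_i}{\partial y_n/\partial y_i-u_n\,\partial t_n/\partial y_i},\qquad i=1,2 .$$
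The four partial derivatives are constant along each path. The slopes are not constant, because the zeros are simple. Thus $u_1$ and $u_2$ are Möbius functions of $u_n$, and so of each other.

Two functions with nonzero derivatives are Möbius functions of each other exactly when their Schwarzian derivatives agree. Regarding $V$ as a vector field in $x$, we can write this condition as
$$\big(2Vu_1\,V^3u_1-3(V^2u_1)^2\big)(Vu_2)^2=\big(2Vu_2\,V^3u_2-3(V^2u_2)^2\big)(Vu_1)^2 .$$
Both sides are analytic on the connected set $M\times T^{n-1}$, and they agree on a nonempty open subset. Hence they agree everywhere. Permuting the indices gives the assertion for all pairs. □

Note that the final identity no longer involves $t_n$. It holds even on intervals where the Haar condition is satisfied, and it is there that we will use it.

## 4. THE CONSTRUCTION OF FLAT COORDINATES

**4.1. Theorem.** *Let $F$ be a reduced model with $n\ge4$, or with $n=3$ and $m\ge2$. If $F$ has the constancy property and is not a Haar model, then it is flat.*

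The last step of the proof assembles a projective space from hyperplanes. That idea is familiar from the embedding of locally projective geometries; compare [11].

Proof. Fix a point $x^0$ where the Haar condition fails.

*Step 1: Reduction to an arc of indices.* Suppose that $m\ge2$. Choose a finite set $T_0\subset T$ that contains $n$ distinct indices with dependent gradients at $x^0$, $n$ indices with independent gradients, and the indices of a square subsystem of (2.1) determining $\Gamma$ at $x^0$. The last two properties persist on a ball $M_0$ about $x^0$.

If $n=3$, the map $t\mapsto\mathbb R\nabla f_t(x^0)$ into the projective plane is injective. Hence $m=2$ and the image is open. By Sard's theorem the map is a local diffeomorphism at some index, which we add to $T_0$.

Any $t^*\in T$ lies, together with $T_0$, on an embedded polynomial arc in $T$. To obtain one, approximate a smooth embedded arc in the $C^1$ norm and correct by interpolation. The restriction of $F$ to $M_0$ and this arc satisfies the assumptions of Lemma 3.2. Suppose that all these restrictions are flat. Then the connection determined by $T_0$ is projectively flat and satisfies (2.1) for every $t^*$. So $F$ is flat on $M_0$, and hence on $M$.

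From now on $t$ is therefore a scalar, and Lemma 3.2 applies. Choose $J$ as in Lemma 2.3. If $n=3$, choose it also so that the above map is a local diffeomorphism at all its points, for all $x$ near $x^0$. This is possible because the map fails to be one only at isolated points of the arc.

Take distinct $t_1,\dots,t_n\in J$. The functions $y_i=f_{t_i}$ are coordinates near $x^0$. Let $B$ be a small box about $x^0$ in these coordinates. A *$k$-slice* is a subset of $B$ obtained by fixing $n-k$ of them. The restriction of $F$ to a slice is again a model.

*Step 2: Every 2-slice $S$ is flat. If $y_i$ is fixed on $S$, then $u_i$ is a linear fractional function in the flat charts of $S$.*

Let $y_1,\dots,y_{n-2}$ be the fixed coordinates, and let $i=1$. Assume first that $n\ge4$. On $S$ put
$$\xi=u_1,\qquad \zeta=u_2,\qquad \eta=\partial_t^2F(\cdot,t_1).$$
The bound on zeros in Lemma 2.3 has the following consequences. Both $(\xi,\zeta)$ and $(\xi,\eta)$ are local coordinates on $S$. For $t\in J\setminus\{t_1,\dots,t_{n-2}\}$, the level curves of $f_t$ in $S$ are paths along which $\xi$ and $\zeta$ have nonzero derivatives. Paths with different $t$ are transversal.

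We work in a small rectangle in the coordinates $(\xi,\zeta)$. By Lemma 3.2, $\zeta$ is a Möbius function of $\xi$ on each of these paths. We need two more facts.

(a) *On each of these paths, $\eta$ is a polynomial in $\xi$.* Replace the condition $f_{t_1}=y_1$ by $f_\tau=y$, with $(\tau,y)$ near $(t_1,y_1)$, and keep the other conditions defining the path. By Lemma 3.2, on the new path
$$\partial_tF(x,\tau)=G(\tau,y,\zeta(x)),$$
where $G$ is analytic and is a Möbius function of $\zeta$. For a fixed $x$ on the original path we may substitute $y=F(x,\tau)$. Differentiation at $\tau=t_1$ gives $\eta=G_\tau+\xi G_y$. The derivative of a Möbius function with respect to a parameter is a polynomial of degree at most two in the value of that function. Here the value is $\xi$, which proves (a).

(b) *For fixed $\xi$, the function $\eta(\xi,\zeta)$ is a Möbius function of $\zeta$.* On $S$ we have
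$$f_{t_1+h}=y_1+h\xi+\tfrac12h^2\eta+O(h^3).$$
The path $f_{t_1+h}=y_1+h\mu$ is therefore the graph
$$\xi=\mu-\tfrac12h\,\eta(\mu,\zeta)+O(h^2),$$
with a remainder analytic in $(h,\zeta)$. For $h\ne0$, the quotient $2(\mu-\xi)/h$ is a Möbius function of $\zeta$. Its limit $\eta(\mu,\zeta)$ has nonzero derivative and zero Schwarzian derivative. This proves (b).

Let $s=(t,y)$ range over a small disc, so that the paths $f_t=y$ are graphs over a common interval of $\xi$. Write them as
$$\zeta=g_s(\xi),\qquad \eta=P_s(\xi),$$
with Möbius functions $g_s$ and polynomials $P_s$. The map $s\mapsto g_s$ is continuous and injective.

Fix three of these paths with the same $t$ and different $y$. By (b), the cross-ratio of $g_s$ with their three Möbius functions equals the cross-ratio of $P_s$ with their three polynomials. Hence there are real polynomials $a,b,c,d$ in $\xi$, independent of $s$, such that
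$$g_s=\frac{aP_s+b}{cP_s+d},\qquad ad-bc\not\equiv0. \tag{4.1}$$
This is an identity of rational functions, so it holds on the Riemann sphere.

Put $p=a/c$, with $p\equiv\infty$ if $c\equiv0$. Let $Z$ be the finite set consisting of $\infty$ and the complex zeros of $ad-bc$. For $\xi\notin Z$ the value $P_s(\xi)$ is finite, and (4.1) gives $g_s(\xi)\ne p(\xi)$. On the other hand, the rational map $g_s^{-1}\circ p$ has a fixed point on the sphere. Thus for every $s$ there is $r\in Z$ with
$$g_s(r)=p(r).$$
These conditions cover the disc by finitely many closed sets. One point $r$ therefore serves for an open set of $s$.

The point $r$ is real or infinite. Indeed, the real Möbius functions with a prescribed value at a nonreal point form at most a circle, and an open subset of the plane admits no continuous injection into a circle. Consequently $p(r)$ is also real or infinite. Apply real Möbius changes of $\xi$ and $\zeta$ that send $r$ and $p(r)$ to infinity. All $g_s$ in our open set then become affine.

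By Lemma 2.4(iv), the new coordinates form a flat chart on an open subset of $S$, and $\xi$ is linear fractional in this chart. By Lemma 2.4(ii), all of $S$ is flat. The assertion about $\xi$ extends by analytic continuation.

It remains to treat $n=3$, $m=2$. Let $\xi=u_1$, and let $\zeta$ be the derivative of the original model at the index $t_1$ in a direction transversal to the arc. By the choice of $J$, $(\xi,\zeta)$ are local coordinates on $S$. Consider a path $f_t=y$ in $S$, with tangent vector $v$ at a point $x$. Near $t_1$, the zeros of $\varphi_v$ in the original index set form a smooth curve. For every index on this curve, the corresponding function is constant on the path. Differentiating along the curve at $t_1$, we find a nontrivial linear combination of $\xi$ and $\zeta$ that is constant on the path. Hence $(\xi,\zeta)$ is itself a flat chart.

*Step 3: Every $k$-slice is flat, for $3\le k\le n$.*

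We use induction on $k$. Let $L$ be a $k$-slice and $o\in L$. Choose three coordinates that are free on $L$. Let $H_1,H_2\subset L$ be the level sets of the first two through $o$. Let $K_c$ be the level sets of the third, with $o\in K_0$. All of them are flat $(k-1)$-slices. The construction below takes place near $o$.

On the intersection of two of these hypersurfaces, their flat charts differ by a projective transformation. For $k\ge4$ this follows from Lemma 2.4(ii), since both charts restrict to flat charts of the intersection. For $k=3$ the intersection is a path. By Step 2, each chart parametrizes it by a Möbius function of a slope, and the two slopes are related by Lemma 3.2.

We can therefore choose flat charts
$$X_1\colon H_1\to\{z\in\mathbb R^k: z_1=0\},\qquad X_2\colon H_2\to\{z\in\mathbb R^k: z_2=0\}$$
that agree on $H_1\cap H_2$. The sets $X_1(K_c\cap H_1)$ and $X_2(K_c\cap H_2)$ are pieces of two $(k-2)$-planes that meet in a $(k-3)$-plane. They span a hyperplane $\Pi_c$.

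There is a unique flat chart $K_c\to\Pi_c$ that extends the two given maps. To see this, start with any flat chart of $K_c$. In it, the two maps are projective maps of two hyperplanes, and they agree on the intersection. Lift them to linear maps in homogeneous coordinates. After one lift is multiplied by a scalar, the lifts agree on the intersection of their domains. They then have a unique common linear extension, which is onto the homogeneous span of $\Pi_c$ and hence is an isomorphism.

By Lemma 2.4(iii), these charts depend analytically on $c$. Together they define an analytic map $X$ from a neighbourhood of $o$ in $L$ to $\mathbb R^k$, extending $X_1$ and $X_2$. The image of its derivative at $o$ contains the directions of $\Pi_0$ and of $\{z_1=z_2=0\}$. The latter plane is not contained in $\Pi_0$. Hence $X$ is a chart.

Finally, let $K=\{f_t=y\}\cap L$ pass near $o$, with $t$ in a small interval of $J\setminus\{t_1,\dots,t_n\}$. As above, $X(K\cap H_1)$ and $X(K\cap H_2)$ span a hyperplane $\Pi$. Since $X$ is a flat chart on $K_c$, the set $X(K\cap K_c)$ is a piece of a $(k-2)$-plane. This plane contains the two $(k-3)$-planes spanned by
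$$X(K\cap K_c\cap H_1)\quad\text{and}\quad X(K\cap K_c\cap H_2),$$
and both of them lie in $\Pi$. For $k\ge4$ they are distinct, because any $n$ gradients with distinct indices in $J$ are independent. For $k=3$ they are two points, which are distinct except for one value of $c$.

It follows that $X(K\cap K_c)\subset\Pi$, for the exceptional value by continuity. Thus $X(K)\subset\Pi$. By Lemma 2.4(iv) and (ii), $L$ is flat.

For $k=n$ this shows that the model is flat on $B$. Lemma 2.4(ii) and Step 1 complete the proof. □

## 5. THE CHARACTERIZATION

A *program over $F$* is a program
$$\text{(MP)}\qquad \operatorname{Min}\{\Phi^k(x):k\in Q\}\quad\text{s.t. } g^i(x)\le0,\ i\in P,\quad x\in M,$$
with finite index sets, in which each function has the form $\pm f_t+\text{const}$. Equality constraints can be written as pairs of inequalities.

A feasible point $x^*$ is *locally efficient* if no feasible point near $x^*$ improves one objective without worsening another. It is *locally properly efficient* if there is $\beta>0$ with the following property: whenever $x$ is feasible, near $x^*$, and $\Phi^k(x)<\Phi^k(x^*)$, some $l\in Q$ satisfies
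$$\Phi^k(x^*)-\Phi^k(x)\le\beta\,\big(\Phi^l(x)-\Phi^l(x^*)\big).$$
With $P(x^*)$ denoting the active constraints, the multiplier condition is
$$\text{(KKT)}\qquad\sum_{k\in Q}w_k\nabla\Phi^k(x^*)+\sum_{i\in P(x^*)}\lambda_i\nabla g^i(x^*)=0,\qquad w_k>0,\quad\lambda_i\ge0 .$$

Our main result is the following.

**5.1. Theorem.** *Let $F$ be a reduced model with $n\ge4$, or with $n=3$ and $m\ge2$. Then the following statements are equivalent:*

(i) *In every program over $F$, every locally efficient point is locally properly efficient.*

(ii) *In every program over $F$, every locally efficient point satisfies* (KKT).

(iii) *In every program over $F$, every feasible point that satisfies* (KKT) *is locally efficient.*

(iv) *$F$ is a Haar model or a flat model.*

*In the flat case, the analytic coordinates in which all $f_t$ are LFS are locally unique up to a projective transformation.*

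Proof. (Necessity of (iv):) By Theorem 4.1, it suffices to derive the constancy property from each of (i), (ii) and (iii). Suppose that it fails. Then there are a path $x(s)$ with indices $t_1,\dots,t_{n-1}$ and a function $f=\pm f_t$ such that
$$\frac{d}{ds}f(x(s))\Big|_{s=0}=0,\qquad f(x(s))>f(x(0))\quad\text{for small }s>0 .$$
Put $x^*=x(0)$. Choose $g=\pm f_{t'}$ with positive derivative along the path at $x^*$, and impose the constraints
$$f_{t_i}(x)=f_{t_i}(x^*),\quad i<n,\qquad g(x)\ge g(x^*).$$
Near $x^*$ the feasible set is the half $s\ge0$ of the path.

For the two objectives $-g$ and $f$, the point $x^*$ is locally efficient. The gain in the first is of order $s$, while the loss in the second is $O(s^2)$. Hence (i) fails. Multiplying (KKT) by $\dot x(0)$ shows that (ii) fails as well.

For the single objective $-f$, condition (KKT) holds, since $\nabla f(x^*)$ is a combination of the gradients of the equality constraints. But $x^*$ is not a local minimum, so (iii) fails.

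(Sufficiency of (iv):) Let $x^*$ be feasible for (MP). We show that local efficiency implies (KKT), and that (KKT) implies local proper efficiency. This gives (i), (ii) and (iii).

Suppose that (KKT) fails. By the theorem of the alternative, there is a direction $d$ in which all objectives and active constraints have nonpositive derivatives, and some objective has a negative derivative. There is a curve from $x^*$, with velocity $d$, on which those of these functions that have zero derivative are constant. In a flat chart it is a straight line. For a Haar model it exists by the implicit function theorem, because those functions involve at most $n-1$ distinct indices, whose gradients are independent. The curve shows that $x^*$ is not locally efficient.

Now suppose that (KKT) holds. A nonnegative linear relation is a sum of nonnegative relations with minimal supports. Every objective therefore belongs to a minimal dependent system $h_1,\dots,h_q$ of objectives and active constraints with
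$$\sum_j\alpha_j\nabla h_j(x^*)=0,\qquad\alpha_j>0 .$$
Write $\Delta h=h(x)-h(x^*)$. We claim that, for some $\beta>0$ and all $x$ near $x^*$,
$$-\Delta h_j\le\beta\max_l\Delta h_l,\qquad j=1,\dots,q. \tag{5.1}$$

In a flat chart, $h_j$ is constant on its tangent hyperplane at the point $z^*$ representing $x^*$. The mean value theorem gives $\Delta h_j=a_j(z)\nabla h_j(z^*)^T(z-z^*)$, where $a_j(z)\to1$ as $z\to z^*$. Thus $\sum_j(\alpha_j/a_j)\Delta h_j=0$, and (5.1) follows.

For a Haar model there are two possibilities. If $q=2$, then $\Delta h_1=-\Delta h_2$. Otherwise $q=n+1$ and the gradients span $\mathbb R^n$ positively, so that $\max_l\Delta h_l\ge\gamma\|x-x^*\|$ near $x^*$ for some $\gamma>0$. In both cases (5.1) holds.

If a feasible $x$ near $x^*$ improves the objective in question, the maximum in (5.1) is positive. It cannot be attained at an active constraint, so it is attained at another objective. This proves local proper efficiency.

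The uniqueness assertion is contained in Lemma 2.4(ii). □

When the index has several dimensions, one of the two classes disappears.

**5.2. Corollary.** *Let $F$ be a reduced model with $n\ge3$ and $m\ge2$. Then each of the statements* (i), (ii), (iii) *of Theorem 5.1 holds if, and only if, $F$ is flat.*

Proof. We use the argument of Mairhuber and Curtis [5, 12]. Two of $n$ distinct points of $T$ can be interchanged by a continuous motion during which all the points remain distinct. The determinant of their gradients changes sign, so it vanishes at some moment. Hence $F$ is not a Haar model. □

**5.3. Example.** Take the model of Example 2.5 with $n\ge4$. On $T=(0,\infty)$ it satisfies (i), (ii) and (iii). On $T=\mathbb R$ the $(n-1)$-st derivative of $te^{x_nt}$ changes sign. Some divided difference of this function at $n$ distinct points therefore vanishes, and the Haar condition fails. Since the model is not flat, all three statements fail.

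Remarks. (i) The sufficiency part of Theorem 5.1 holds for all $n\ge2$ and $m\ge1$. For $n=2$ every reduced model is a Haar model.

(ii) We do not know whether (iv) is necessary when $n=3$ and $m=1$. Lemma 3.2 remains valid, but a 2-slice then carries only one slope, and Step 2 needs two.

(iii) Analyticity and the connectedness of $T$ carry the identity of Lemma 3.2 from one configuration to all others. No claim is made for families that are only smooth, and the flat coordinates are asserted only locally.

## 6. APPLICATIONS

Let $c$ be a continuous function on a compact set $C\subset T$, and consider the $l_\infty$ error
$$e(x)=\max_{t\in C}|F(x,t)-c(t)| .$$
A point $x^*$ with $e(x^*)>0$ is *critical* if the origin lies in the convex hull of the vectors $\sigma_t\nabla f_t(x^*)$. Here $t$ runs over the points where the maximum is attained, and $\sigma_t$ is the sign of the residual. This is the local Kolmogorov criterion, which is necessary for a local minimum. Its sufficiency is classical for Haar families and for rational families; see [2, 14]. We can now determine when it is sufficient.

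**6.1. Corollary.** *Let $F$ be a reduced model with $n\ge4$, or with $n=3$ and $m\ge2$. Then all critical points are local minima of $e$, for all $C$ and $c$, if, and only if, $F$ is a Haar model or a flat model. For the necessity it is enough to use sets $C$ with at most $n$ points.*

Proof. (Sufficiency:) At a critical point $x^*$, finitely many extremal functions $\sigma_t(f_t-c(t))$ satisfy (KKT) without constraints. By Theorem 5.1, $x^*$ is locally efficient for them. They cannot all decrease near $x^*$, so $e$ cannot decrease.

(Necessity:) We verify the constancy property. Let $x^*$ lie on a path with indices $t_1,\dots,t_{n-1}$, let $t$ be a different index, and suppose that
$$\nabla f_t(x^*)=\sum_{i\in I}c_i\nabla f_{t_i}(x^*),\qquad c_i\ne0 .$$
Put $h_0=f_t$ and $h_i=-(\operatorname{sign}c_i)f_{t_i}$ for $i\in I$. On the set of these indices, choose data with residuals $\pm1$ at $x^*$ so that $e=1+\max_j\Delta h_j$ near $x^*$. Reversing the residuals gives $e=1+\max_j(-\Delta h_j)$.

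The point $x^*$ is critical for both problems. Hence the numbers $\Delta h_j$ cannot all have the same strict sign near $x^*$. If $\Delta f_t\ne0$ at a nearby point of the path, a small displacement would give all of them that sign, since the gradients of $h_i$, $i\in I$, are independent. Thus $f_t$ is constant on the path near $x^*$, and on the whole path by analyticity. Theorem 4.1 now applies. □

**6.2. Example.** In the highway problem of [16], $c(t)$ is the height of the terrain along the road. Suppose that the profile of the road is chosen from a reduced model with at least four parameters. The first order test for the $l_\infty$ error is then reliable for all terrains exactly when the model is Haar or flat. Example 2.5 is an admissible choice that is not flat.

If a two-dimensional site is to be graded instead, only flat models remain. Consider
$$F(x,t)=x_1+x_2t_1+x_3t_2+e^{x_4t_1},\qquad x_4>0,$$
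where now $t=(t_1,t_2)$. This model is reduced, and the calculation of Example 2.5, with degrees taken in $t_1$, shows that it is not flat. On every site, however small, there are therefore data at no more than four points for which some critical point is not a local minimum.
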